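\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}

\title{Characterization of Strategyproof Mechanisms That Overrule Large Minorities for Single Facility Location in $L_p$ and CAT(0) Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic strategyproof mechanisms that place one facility for $n$ agents. The location space is any CAT(0) space, or any convex subset of a smooth uniformly convex normed space, such as $L_p$ with $1<p<\infty$. A mechanism is $k$-robust if it selects a point whenever all but at most $k$ agents report that point.

For $n/3<k<n/2$, we characterize the $k$-robust strategyproof mechanisms. Each of them makes the space a median algebra compatible with the distance, and decides every halfspace of that algebra by a separate vote. We assume neither anonymity, continuity, translation invariance, nor finite dimension. For anonymous mechanisms the result also holds at $k=n/3$. For $k<n/3$ it fails, already in a three-dimensional Euclidean ball. In finite-dimensional $L_p$ space we obtain an explicit list of the mechanisms.

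For social cost in CAT(0) spaces, the characterization yields a dichotomy. If the space has a compatible median, a deterministic strategyproof mechanism achieves ratio $\sqrt{6\sqrt3-8}<1.55$. Otherwise, for $n\ge7$, every such mechanism has ratio at least $2-9/(n+3)$. The first case includes all CAT(0) cube complexes.
\end{abstract}

\section{Introduction}

In single facility location, agents report points of a metric space, one point is selected, and each agent bears her distance to it. A mechanism is strategyproof if a false report never brings the facility closer to the agent who makes it. The standard deterministic mechanisms that are strategyproof and serve the whole population are medians: on a line, on a tree, or coordinate by coordinate.

One line of research asks whether this is unavoidable. Moulin characterizes generalized medians on the line \cite{Moulin}, and Schummer and Vohra treat networks \cite{SV}. Kim and Roush, and Peters et al., treat anonymous mechanisms in the Euclidean plane \cite{KR,PSS}. Jia recently proved that in finite-dimensional Euclidean space, a unanimous, anonymous, translation-invariant strategyproof mechanism with bounded individual influence takes coordinatewise order statistics \cite{Jia}. In $L_p$ space, Lin derives necessary orthogonality equations for two agents under translation invariance. He shows that their direct extension to more agents fails in dimension three, and asks for suitable geometric conditions for more than two agents \cite{Lin}.

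A second line asks how well the sum of the distances can be approximated \cite{PT}. In Euclidean space the coordinatewise median has ratio at most $\sqrt{6\sqrt3-8}$ \cite{GJ}, and no smaller deterministic guarantee holds for all dimensions and populations \cite{Jia}. In both lines of research, the space comes with coordinates or a graph structure from which a median can be built.

We start from the distance alone and ask whether the mechanism itself must supply a median. Our spaces include $L_p$ spaces with $1<p<\infty$ and all their convex subsets. They also include all CAT(0) spaces, such as trees, hyperbolic spaces, simple polygons with the shortest-path distance, and the space of phylogenetic trees \cite{BHV}. Besides strategyproofness, we require that a minority of slightly more than one third cannot overturn the agreement of everyone else. For $n\ge7$, this follows from any social-cost ratio below $2-9/(n+3)$.

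\paragraph{Our Contributions.}
We prove that every deterministic strategyproof mechanism meeting this requirement induces a median algebra compatible with the distance (Theorem~\ref{thm:median}). We then show that, at every profile, the mechanism is voting by issues on the halfspaces of that algebra, and that the converse holds (Theorem~\ref{thm:main}). In particular, for odd $n\ge5$, a strategyproof mechanism that obeys strict majorities is automatically anonymous and is the majority rule of a median algebra. Theorem~\ref{thm:lp} makes the characterization explicit in finite-dimensional $L_p$ space, which answers Lin's question for this class of mechanisms. Proposition~\ref{prop:ball} shows that the threshold of one third cannot be lowered in the general theorem. Finally, we prove that a CAT(0) space either has a compatible median and admits the Euclidean guarantee $\sqrt{6\sqrt3-8}$, or admits no deterministic strategyproof guarantee below 2 that holds for all $n$ (Theorem~\ref{thm:cost}).

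\paragraph{Additional Related Work.}
Voting by issues, and its relation to median spaces, come from Barber\`a et al.\ \cite{BMN} and Nehring and Puppe \cite{NP}. In those works, as in \cite{BJ}, the issues are given in advance and many preferences share each peak. Here each peak has a single preference, and the existence of the issues is the main thing to be proved.

The closest result is Jia's \cite{Jia}. His proof also recognizes the option sets of three-agent restrictions as median intervals, in the anonymous Euclidean setting. His theorem covers all interior order statistics, so neither theorem contains the other. Our two-agent lemma takes the place of Lin's description of attainable outputs by dual cones, which needs translation invariance. The option-set method is classical \cite{BP}. Gershkov et al.\ determine the bases in which the coordinatewise median is strategyproof for a given norm \cite{GMS}. Bowditch constructs CAT(0) metrics on complete connected median spaces of finite rank \cite{Bowditch}; we go from the metric and the mechanism to the median. Spheres, which lie outside our class, are treated in \cite{CW}.

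\section{Preliminaries}

\paragraph{Model.}
The location space $(X,d)$ has at least two points and is of one of two types:
\begin{itemize}
\item a convex subset of a smooth, uniformly convex real normed space;
\item a CAT(0) space, that is, a geodesic space whose triangles are no thicker than Euclidean triangles with the same side lengths \cite{BH}.
\end{itemize}
We do not assume that $X$ is complete or separable. Two points $a,b$ are joined by a unique segment $[a,b]$, and a set is convex if it contains the segments between its points. The agents form the set $N=\{1,\ldots,n\}$, and a mechanism is a map $f:X^n\to X$. We write $a^A$ when all agents in $A\subseteq N$ report $a$.

\begin{definition}[Strategyproofness]
A mechanism is strategyproof if $d(x_i,f(x))\le d(x_i,f(x_i',x_{-i}))$ for all $x$, $i$ and $x_i'$.
\end{definition}

\begin{definition}[Robustness and Anonymity]
A mechanism is $k$-robust if $f(x)=a$ whenever at least $n-k$ agents report $a$. It is anonymous if permuting the reports never changes the output.
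\end{definition}

\begin{definition}[Compatible Median]\label{def:median}
A median algebra on $X$ assigns to each pair of points an interval $I(a,b)=I(b,a)\subseteq X$ such that:
\begin{enumerate}
\item $I(a,a)=\{a\}$;
\item $I(a,w)\subseteq I(a,b)$ whenever $w\in I(a,b)$;
\item $I(a,b)\cap I(b,c)\cap I(a,c)$ is a single point, the median $\mu(a,b,c)$.
\end{enumerate}
The median is compatible if $d(a,w)\le d(a,b)$ whenever $w\in I(a,b)$.
\end{definition}

A set is \emph{median-convex} if it contains the intervals between its points. A \emph{halfspace} is a nonempty median-convex set with a nonempty median-convex complement. We use the following standard facts \cite{Roller,CDH}.
\begin{itemize}
\item Disjoint nonempty median-convex sets are separated by a halfspace.
\item We have $w\in I(a,b)$ if and only if every halfspace containing $a$ and $b$ contains $w$. Thus a halfspace contains $\mu(a,b,c)$ exactly when it contains at least two of $a,b,c$.
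\item Finitely many pairwise intersecting median-convex sets have a common point (the Helly property).
\item A finite set generates a finite subalgebra under $\mu$.
\end{itemize}

\begin{definition}[Voting by Issues]
The support of a halfspace $H$ at a profile $x$ is $\{i:x_i\in H\}$. A mechanism is voting by issues if each $H$ has a family $\mathcal W_H$ of winning coalitions, closed under taking supersets, such that $f(x)\in H$ exactly when the support of $H$ belongs to $\mathcal W_H$.
\end{definition}

\paragraph{Option Sets.}
Let $f$ be strategyproof. The option set of agent $i$ is $O_i(x_{-i})=f(X,x_{-i})$, and the output is a closest point of this set to $x_i$. Hence the set is closed and consists of the points $y$ with $f(y,x_{-i})=y$. In particular, replacing a report by the output preserves the output.

A block of agents with a common report behaves as one strategyproof agent. Indeed, changing their reports from $a$ to $a'$ one at a time never brings the output closer to $a$. A \emph{section} is the two-agent mechanism obtained by fixing all but two arguments. Every point $w$ of its range is attained at $(w,w)$.

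\paragraph{Geometric and Approximation Notation.}
A mechanism has ratio at most $\alpha$ if $\sum_i d(x_i,f(x))\le\alpha\sum_i d(x_i,o)$ for every profile $x$ and every $o\in X$.

Parametrize $[w,y]$ by $w_t$, $0\le t\le1$, at constant speed. The function $t\mapsto d(x,w_t)$ is convex, and we write $D(x;w,y)$ for its right derivative at zero. Thus $D(x;w,y)\ge0$ means that $w$ is a closest point of $[w,y]$ to $x$. Let $x\ne w$. In the normed case, $D(x;w,y)=\varphi(y-w)$, where $\varphi$ is the norming functional of $w-x$. In the CAT(0) case, $D(x;w,y)=-d(w,y)\cos\angle_w(x,y)$ \cite[Chapter II.3]{BH}. In both cases the value is unchanged when $x$ is replaced by another point of $[x,w]\setminus\{w\}$.

A \emph{rectangle} is a cyclic sequence of four points, with repetitions allowed, such that $D(u;w,v)\ge0$ and $D(v;w,u)\ge0$ at every vertex $w$ with neighbors $u,v$.

\begin{lemma}\label{lem:geometry}
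Both types of space have the following properties.
\begin{enumerate}
\item[(a)] If $d(x,y_j)\to d(x,w)$ and $D(x;w,y_j)\ge0$ for all $j$, then $y_j\to w$. In particular, $D(x;w,y)\ge0$ and $y\ne w$ imply $d(x,y)>d(x,w)$, and closest points in convex sets are unique.
\item[(b)] If $u\ne w$, then $d(y,v)\ge d(u,w)+D(w;u,y)+D(u;w,v)$ for all $y,v$.
\item[(c)] Opposite sides of a rectangle have equal lengths, and its diagonals have the same midpoint. In the CAT(0) case, the Pythagorean identity holds at every vertex.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first the normed case. Part (a) is uniform convexity, applied to the midpoints of $[w,y_j]$. If $\varphi$ norms $w-u$, the right side of (b) equals $\varphi(v-y)\le\|v-y\|$. For a rectangle $(u,w,v,y)$, part (b) shows that each side is at most its opposite, so the two are equal. If $u\ne w$, then $\varphi(v-y)\ge\|w-u\|=\|v-y\|$, and strict convexity gives $v-y=w-u$. This identity also holds if $u=w$, and it proves (c).

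In the CAT(0) case, the law of cosines gives
\begin{equation}\label{eq:cosine}
d(x,y)^2\ge d(x,w)^2+d(w,y)^2+2d(x,w)D(x;w,y),
\end{equation}
which proves (a). CAT(0) spaces satisfy the quadruple inequality \cite{BN}
\[
d(u,v)^2+d(w,y)^2\le d(u,y)^2+d(w,v)^2+2d(u,w)d(y,v).
\]
Bounding both terms on the left by \eqref{eq:cosine} gives (b), and hence the equality of opposite sides. Let $o,o'$ be the midpoints of the diagonals of a rectangle. The CAT(0) midpoint inequality, applied to each diagonal in turn, bounds $4d(o,o')^2$ by the sum of the squared sides minus the sum of the squared diagonals. By \eqref{eq:cosine} at the four vertices, this difference is at most zero. So $o=o'$, and equality holds at each vertex.
\end{proof}

\section{Necessary Conditions and Regularity}

We first study the option sets of two-agent mechanisms. We then divide the agents of a robust mechanism into three blocks and show that the resulting operation is a median.

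\subsection{Two-Agent Mechanisms}

\begin{lemma}\label{lem:two}
Let $F$ be a strategyproof two-agent mechanism with convex range $Q$. Write $S(a)=F(a,X)$ and $T(b)=F(X,b)$. The following statements hold, as do those obtained by exchanging the agents.
\begin{enumerate}
\item[(a)] If $a\in Q$ and $b\in S(a)$, then $[a,b]\subseteq S(a)$.
\item[(b)] If $b$ is a closest point of $T(b)$ to $a$, then $F(a_j,b)\to b$ whenever $a_j\to a$. In particular, $F(a,b)=b$.
\item[(c)] If $a\in X$ and $b\in S(a)$, then $S(b)\subseteq S(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $F(c,c)=c$ for $c\in Q$. We twice use the following fact. A continuous nonnegative function on $[0,1]$ vanishes identically if it vanishes at zero and its upper right derivative is nonpositive wherever the function is positive.

(a) We apply this fact to the distance from $S(a)$ along the segment from $b$ to $a$. Let $c\in[a,b]$ and $w=F(a,c)\ne c$. Since $w$ is a closest point of $S(a)$ to $c$, it suffices to prove $D(w;c,a)\le0$.

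The first agent can obtain $c$, so $d(a,w)\le d(a,c)$, and Lemma~\ref{lem:geometry}(a) gives $D(a;c,w)<0$. In the CAT(0) case the angle $\angle_c(a,w)$ is therefore acute, and we are done. In the normed case we use the segment argument of \cite{Lin}. By strict convexity, $w$ is the only closest point of $T(c)$ to any $a'\in[a,w]\setminus\{a\}$, so $F(a',c)=w$. The second agent can obtain $a'$ at this profile, which gives $D(c;w,a)\ge0$. Lemma~\ref{lem:geometry}(b) now yields $0=d(a,a)\ge d(c,w)+D(w;c,a)$.

(b) Put $y_j=F(a_j,b)$. Then $d(a,y_j)\ge d(a,b)$ and $d(a_j,y_j)\le d(a_j,b)$, so $d(a,y_j)\to d(a,b)$. By (a), $[b,y_j]\subseteq T(b)$, and hence $D(a;b,y_j)\ge0$. Apply Lemma~\ref{lem:geometry}(a).

(c) Let $c\in S(b)$, and consider the distance from $S(a)$ along the segment from $b$ to $c$. Let $x\in[b,c]$ and $w=F(a,x)\ne x$. It suffices to prove $D(w;x,c)\le0$.

For $x'\in[x,w]\setminus\{x\}$, put $y'=F(x',c)$. The point $c$ is a closest point of $T(c)$ to $b$, and so also to $x$. By (b), $y'\to c$ as $x'\to x$. Since $w\in T(x)$, part (a) gives $F(x',x)=x'$. Thus $x'$ is a closest point of $S(x')$ to $x$. That set contains $[x',y']$, so $D(x;x',y')\ge0$. By Lemma~\ref{lem:geometry}(b),
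\[
d(c,y')\ge d(x,x')+D(x';x,c)+D(x;x',y')\ge D(w;x,c).
\]
Letting $x'\to x$ completes the proof.
\end{proof}

\subsection{The Median of Three Blocks}\label{sec:blocks}

Throughout this subsection, $f$ is strategyproof and $k$-robust, and
\begin{equation}\label{eq:k}
\frac n3<k<\frac n2,\qquad\text{or}\qquad k=\frac n3\ \text{ and $f$ is anonymous.}
\end{equation}
Call an ordered partition $\pi=(A,B,C)$ of $N$ \emph{balanced} if each block has at most $k$ agents. Its blocks are then nonempty. Put $\mu_\pi(a,b,c)=f(a^A,b^B,c^C)$, and denote the option sets of the three blocks by $I_1^\pi(b,c)$, $I_2^\pi(a,c)$ and $I_3^\pi(a,b)$.

When two arguments of $\mu_\pi$ agree, their value is the output. So every section has range $X$, and Lemma~\ref{lem:two} applies. If $w=\mu_\pi(a,b,c)$, the option set of the first block contains $[w,b]$ and $[w,c]$, and similarly for the other blocks. Together with Lemma~\ref{lem:geometry}(a), this shows that every $w\in I_j^\pi(a,b)$ satisfies
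\begin{equation}\label{eq:obtuse}
D(a;w,b)\ge0,\qquad\text{and}\qquad d(a,w)<d(a,b)\ \text{ unless }w=b.
\end{equation}
The same holds with $a$ and $b$ exchanged.

\begin{lemma}\label{lem:interval}
There is a symmetric set-valued map $I$ such that $I_j^\pi=I$ for every balanced $\pi$ and every $j$.
\end{lemma}

\begin{proof}
If $n=3k$, this follows from anonymity. Let $n<3k$. We first compare two balanced partitions that differ by moving one agent. After renumbering the blocks, these are $\pi=(A\cup\{i\},B,C)$ and $\sigma=(A,B\cup\{i\},C)$.

Suppose $\mu_\pi(a,b,y)=y$, and put $v=\mu_\sigma(a,b,y)$. Agent $i$, located at $a$, can obtain $v$ by reporting $b$, so $d(a,v)\ge d(a,y)$. Since $v\in I_2^\sigma(a,y)$, \eqref{eq:obtuse} gives $v=y$. Hence $I_3^\pi\subseteq I_3^\sigma$, and equality follows by symmetry.

Next, suppose $\mu_\pi(y,b,c)=y$, and put $v=\mu_\sigma(y,b,c)$. Then $v\in I_3^\sigma(y,b)=I_3^\pi(y,b)$, so $d(c,v)\ge d(c,y)$. Since $v\in I_2^\sigma(y,c)$, again $v=y$. Conversely, $\mu_\sigma(y,b,c)=y$ implies $\mu_\pi(y,b,c)=y$, by moving agent $i$ to the output. Hence $I_1^\pi=I_1^\sigma$, and symmetrically $I_2^\pi=I_2^\sigma$.

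Single moves connect all balanced partitions. They can be used to reach any admissible block sizes. They can also exchange any two agents, because some block has fewer than $k$ members and can hold one of them temporarily. So $I_j^\pi$ does not depend on $\pi$. Comparing the six orderings of one partition proves the lemma.
\end{proof}

Fix a balanced $\pi$ and write $\mu=\mu_\pi$. Robustness gives $I(a,a)=\{a\}$. Lemma~\ref{lem:two} gives $[a,b]\subseteq I(a,b)$ and the second condition of Definition~\ref{def:median}. We also have the exchange property
\begin{equation}\label{eq:exchange}
w\in I(a,b)\ \text{ and }\ a'\in I(a,w)\quad\Longrightarrow\quad w\in I(a',b).
\end{equation}
Indeed, $\mu(a,b,w)=w$, so $w$ is a closest point to $b$ in $I(a,w)$, and hence in the subset $I(a',w)$. Lemma~\ref{lem:two}(b) gives $\mu(a',b,w)=w$.

\begin{lemma}\label{lem:rectangle}
Let $w,y\in I(a,b)$, and put $\bar a=\mu(a,w,y)$ and $\bar b=\mu(b,w,y)$. Then $(\bar a,w,\bar b,y)$ is a rectangle. Moreover, $I(a,b)$ is convex.
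\end{lemma}

\begin{proof}
We have $\bar a\in I(a,w)\cap I(a,y)\cap I(w,y)$, and likewise for $\bar b$. Applying \eqref{eq:exchange} twice gives $w,y\in I(\bar a,\bar b)$. Thus each of the four points lies in the interval of its neighbors, and they form a rectangle by \eqref{eq:obtuse}.

Since $\bar a\in I(a,w)\subseteq I(a,b)$ and $\bar b\in I(w,b)\subseteq I(\bar a,b)$, we have $[\bar a,\bar b]\subseteq I(\bar a,\bar b)\subseteq I(\bar a,b)\subseteq I(a,b)$. By Lemma~\ref{lem:geometry}(c), the midpoint of $[w,y]$ lies in $I(a,b)$. As this set is closed, it is convex.
\end{proof}

\begin{theorem}\label{thm:median}
Let $f$ be a $k$-robust strategyproof mechanism satisfying \eqref{eq:k}. Then $I$ defines a compatible median $\mu$ on $X$, and $f(a^A,b^B,c^C)=\mu(a,b,c)$ for every balanced partition.
\end{theorem}

\begin{proof}
The point $w=\mu(a,b,c)$ belongs to $I(a,b)\cap I(b,c)\cap I(a,c)$, as does the output for any other balanced partition. Let $y$ be any point of this intersection, and define $\bar a,\bar b,\bar c$ as in Lemma~\ref{lem:rectangle}. Each two of them form a rectangle with $w$ and $y$, so
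\[
d(\bar a,w)=d(\bar b,y)=d(\bar c,w)=d(\bar a,y).
\]
By \eqref{eq:exchange}, $w\in I(\bar a,c)\subseteq I(a,c)$. Since $w$ is the unique closest point to $b$ in the convex set $I(a,c)$, we get $\mu(\bar a,b,c)=w$. Therefore $w$ is the unique closest point to $\bar a$ in $I(b,c)$. This set contains $y$ at the same distance, so $y=w$. Compatibility follows from \eqref{eq:obtuse}.
\end{proof}

Conversely, any compatible median satisfies $\mu(a,b,c)\in I(a,y)$ for all $y\in I(b,c)$. It is therefore an anonymous, 1-robust, strategyproof three-agent mechanism whose option sets are its intervals. So \eqref{eq:obtuse} and Lemma~\ref{lem:rectangle} hold for every compatible median, and median-convex sets are convex.

\section{Characterizations under Robustness}

So far we know the mechanism only at profiles formed by three balanced blocks. We now determine it everywhere, first in general and then in coordinates.

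\subsection{Voting by Issues}

\begin{lemma}\label{lem:issues}
Let $g$ be voting by issues for a compatible median. Then each option set $O_i(x_{-i})$ is convex, and $g(x)$ is its unique closest point to $x_i$. In particular, $g$ is strategyproof.
\end{lemma}

\begin{proof}
Let $w=g(x_i',x_{-i})$. A halfspace containing $x_i$ and $w$ wins after the deviation, and its support at $x$ is no smaller. Thus $g(x)\in I(x_i,w)$, and \eqref{eq:obtuse} proves the closest-point statement.

Let $w,w'$ be options and let $y\in I(w,w')$. A halfspace containing $y$ contains $w$ or $w'$. By the previous paragraph it contains $g(y,x_{-i})$. So $g(y,x_{-i})=y$, and the option set is median-convex.
\end{proof}

\begin{lemma}\label{lem:twopoint}
Under the assumptions of Theorem~\ref{thm:median}, there is a mechanism $f^*$ that is voting by issues for $\mu$ and agrees with $f$ whenever at most two distinct points are reported.
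\end{lemma}

\begin{proof}
Fix $C\subseteq N$ and put $F(a,b)=f(a^{N\setminus C},b^C)$. We have $F(a,b)\in I(a,b)$. This follows from robustness if one block has at most $k$ agents. Otherwise, keep $k$ agents at each point, move the rest to the output, and apply Theorem~\ref{thm:median}.

We claim that
\begin{equation}\label{eq:sub}
F(a,b)=b\ \text{ and }\ y\in I(a,b)\quad\Longrightarrow\quad F(y,b)=b\ \text{ and }\ F(a,y)=y.
\end{equation}
The point $F(y,b)$ lies in $I(a,b)$ and is available to the block at $a$, so it equals $b$ by \eqref{eq:obtuse}. Now put $v=F(a,y)\in I(a,y)$. Then $F(v,y)=v$, and $F(v,b)=b$ by what was just proved. Lemma~\ref{lem:two}(a) gives $D(y;v,b)\ge0$. Also $y\in I(v,b)$, so $D(v;y,b)\ge0$. If $v\ne y$, Lemma~\ref{lem:geometry}(b) would give $0=d(b,b)\ge d(v,y)$. This proves \eqref{eq:sub}. The same statement holds with the blocks exchanged.

Fix a halfspace $H$. We show that, for $a\notin H$ and $b\in H$, the side of $H$ containing $F(a,b)$ does not depend on $a$ and $b$. Otherwise, after moving a block to the output in each of two profiles, we have
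\[
F(a,u)=u,\qquad F(w,b)=w,\qquad u,b\in H,\qquad a,w\notin H.
\]
Put $y=F(w,u)$, so that $F(y,u)=F(w,y)=y$. If $y\notin H$, then $z=\mu(a,u,y)\notin H$, and the two forms of \eqref{eq:sub} give $u=F(z,u)=z$. If $y\in H$, then $z=\mu(w,y,b)\in H$, and they give $w=F(w,z)=z$. Both are impossible.

Let $C\in\mathcal W_H$ when this side is $H$. Then $N\in\mathcal W_H$, and exactly one of $H$ and its complement wins at each profile. Suppose $C\in\mathcal W_H$ but $C\cup\{i\}\notin\mathcal W_H$. Choose $a\notin H$ and $b\in H$ with $F(a,b)=b$. Let $q\in I(a,b)\setminus H$ be the output when $C\cup\{i\}$ reports $b$ and the others report $a$. The output remains $q$ when the others move to $q$. By \eqref{eq:sub}, agent $i$ can then obtain her location $b$ by reporting $q$, a contradiction. So $\mathcal W_H$ is closed under taking supersets.

Finally, fix a profile $x$. Let $Y$ be the finite subalgebra generated by the points $f(x_i^{C},x_j^{N\setminus C})$, over all $i,j,C$. These points include the reports. Any two winning halfspaces meet in $Y$. This is clear if their supports $C,C'$ intersect. Otherwise both contain $f(x_i^C,x_j^{N\setminus C})$ for $i\in C$ and $j\in C'$. By the Helly property in $Y$, some point lies in every winning halfspace, and hence in no other. Define $f^*(x)$ to be this point. By construction it equals $f(x)$ when at most two points are reported.
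\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ be a CAT(0) space or a convex subset of a smooth uniformly convex normed space, and assume \eqref{eq:k}. A mechanism $f$ is strategyproof and $k$-robust if and only if it is voting by issues for a compatible median, with no winning coalition of size at most $k$. This median is determined by $f$.
\end{theorem}

\begin{proof}
For sufficiency, Lemma~\ref{lem:issues} gives strategyproofness. If $n-k$ agents report $a$, every halfspace missing $a$ loses, so the output is $a$. Likewise the output at three balanced blocks is their median, which proves uniqueness.

For necessity, take $f^*$ from Lemma~\ref{lem:twopoint}. By robustness, coalitions of size at most $k$ lose. For a partition of $N$ into $r$ nonempty blocks, let $g$ and $g^*$ be the $r$-agent mechanisms induced by $f$ and $f^*$, with option sets $O_j$ and $O_j^*$. Note that $g^*$ is voting by issues. We prove $g=g^*$ by induction on $r$. The case $r\le2$ is known. So let $r\ge3$, and assume that $g$ and $g^*$ agree whenever two arguments coincide.

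\textbf{Step 1: One inclusion between option sets is enough.}

Let $(a_j)$ be the statement that $O_j^*\subseteq O_j$ for all reports of the others, and let $(b_j)$ be the reverse inclusion. Fix $j\ne l$.

Assume $(a_j)$, and suppose $g(x)=x_l=w$. Replacing $x_j$ by $w$ makes two arguments coincide, so $w\in O_j^*(x_{-j})$. As $w$ is closest to $x_j$ in the larger set $O_j(x_{-j})$, Lemma~\ref{lem:issues} gives $g^*(x)=w$. This proves $(b_l)$.

Assume $(b_l)$, and suppose $g^*(x)=x_j=y$. In the same way, $y\in O_l(x_{-l})$. As $y$ is the unique closest point to $x_l$ in the larger set $O_l^*(x_{-l})$, we get $g(x)=y$. This proves $(a_j)$.

Since $r\ge3$, any one of these statements implies all the others. Then the option sets agree, and uniqueness of closest points gives $g=g^*$.

\textbf{Step 2: Three blocks.}

We use induction on the total amount by which the block sizes exceed $k$. Balanced partitions are covered by Theorem~\ref{thm:median}. Otherwise, since $n\le3k$, we may name the blocks $A,B,C$ so that $|A|>k$ and $|B|<k$. We prove $(b_2)$.

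Suppose $f(a^A,v^B,c^C)=v$. Move one agent from $A$ to $B$, changing her report to $v$. The output is still $v$, and by induction so is the output of $f^*$. At least $n-k$ agents still report $a$ or $c$, so $v\in I(a,c)$. At the original profile, a halfspace missing $v$ therefore has support $\emptyset$, $A$ or $C$. It loses, because $f(a^A,v^{N\setminus A})=f(c^C,v^{N\setminus C})=v$. Hence $f^*(a^A,v^B,c^C)=v$.

\textbf{Step 3: At least four blocks.}

The range of a section of $g$ is attained where its two arguments coincide. It is thus the option set of a merged block under $f^*$, and is convex. So Lemma~\ref{lem:two} applies to every section of $g$.

We prove $(a_1)$. Suppose that $g^*(x)=x_1=y$ but $g(x)=v\ne y$. Let $H$ be a halfspace containing $y$ but not $v$, and let $C_H\subseteq\{1,\ldots,r\}$ be its support, which wins. Replacing any two arguments by $v$ gives output $v$ under both mechanisms. Hence
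\begin{equation}\label{eq:support}
C_H\setminus\{j,l\}\ \text{ loses for all }j\ne l.
\end{equation}
In particular, $C_H$ misses at most one index. Block 2 can obtain $y$ by reporting it, so $d(x_2,v)\le d(x_2,y)$, and $y\notin I(x_2,v)$ by \eqref{eq:obtuse}. Thus some halfspace $H_0$ contains $y$ but neither $x_2$ nor $v$. Its support consists of all indices except 2.

Consider the section $F(a,b)=g(y,v,a,b,x_5,\ldots,x_r)$, with option sets $S$ and $T$. We have $F(x_3,x_4)=v$. Put
\[
u=F(x_3,y),\qquad u'=F(y,x_4).
\]
Both points are also outputs of $g^*$, so both lie in $H_0$. A halfspace containing $y$ and $v$ wins at $x$ and keeps its support at these two profiles. So $u,u'\in I(y,v)$. Moreover, $u\in I(x_3,v)$. Otherwise some halfspace $H$ contains $u$ but neither $x_3$ nor $v$. It then contains $y$, so $C_H$ misses only the index 3. Its support at the profile defining $u$ is $C_H\setminus\{2,3\}$, contrary to \eqref{eq:support}.

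The values $F(x_3,v)=v$ and $F(u,v)$ are outputs of $g^*$ as well. Replacing $x_3$ by $u\in I(x_3,v)$ takes no support from a halfspace containing $v$, so $F(u,v)=v$. By Lemma~\ref{lem:two}(c), $v\in S(u)\subseteq S(x_3)$. Hence $v$ is a closest point of $S(u)$ to $x_4$. Lemma~\ref{lem:two}(b), applied to the section in arguments 2 and 4, gives $F(u,x_4)=v$. Lemma~\ref{lem:two}(a), applied to the section in arguments 2 and 3, gives $[v,u']\subseteq T(x_4)$. Therefore $D(u;v,u')\ge0$.

Put $\bar v=\mu(v,u,u')$ and $\bar y=\mu(y,u,u')$. A halfspace containing $v$ and $\bar y$ contains $u$ or $y$, and hence contains $u$. So $u\in I(v,\bar y)$ and $D(v;u,\bar y)\ge0$. Lemmas~\ref{lem:geometry} and~\ref{lem:rectangle} now give
\[
d(u,v)\le d(u',\bar y)=d(u,\bar v).
\]
But $\bar v\in I(u,v)$, and $\bar v\ne v$ because $\bar v\in H_0$. This contradicts \eqref{eq:obtuse}.

The induction is complete, and $r=n$ gives $f=f^*$.
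\end{proof}

For odd $n\ge5$ and $k=(n-1)/2$, the winning coalitions must be exactly the strict majorities. The strategyproof mechanisms that obey strict majorities are therefore in bijection with the compatible medians on $X$.

\subsection{Mechanisms in $L_p$ Space}

Following \cite{GMS}, call a basis of a normed space \emph{orthant-monotonic} if $\|u\|\le\|u+v\|$ whenever the coordinates in that basis satisfy $u_jv_j\ge0$ for all $j$. This says exactly that the coordinatewise median is compatible.

\begin{proposition}\label{prop:linear}
Let $X\subseteq\mathbb R^m$ be closed and convex with nonempty interior, and let the norm be smooth and strictly convex. Every compatible median on $X$ is the restriction of the coordinatewise median in an orthant-monotonic basis.
\end{proposition}

\begin{proof}
In each argument, $\mu$ is the closest-point map onto a closed convex set. It is thus separately continuous, and closures of median-convex sets are median-convex. If $Z$ is closed and median-convex, its closest-point map $P_Z$ satisfies
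\begin{equation}\label{eq:gate}
P_Zy\in I(y,z)\qquad\text{for all }z\in Z.
\end{equation}
Indeed, $\mu(y,P_Zy,z)$ lies in $Z\cap I(y,P_Zy)$, so it equals $P_Zy$ by \eqref{eq:obtuse}.

Call a nonzero linear functional $\varphi$ a \emph{coordinate} if $\varphi(\mu(a,b,c))$ is always the middle value of $\varphi(a),\varphi(b),\varphi(c)$. A halfspace separating two interior points of $X$ is convex and has a convex complement. So the closures of its two sides are cut out of $X$ by a hyperplane $\{\varphi=t_0\}$ meeting the interior. We show that $\varphi$ is a coordinate.

Call an interior point $t$ of $\varphi(X)$ \emph{good} if both $X\cap\{\varphi\le t\}$ and $X\cap\{\varphi\ge t\}$ are median-convex. Taking intersections and closures of increasing unions shows that the good levels are relatively closed. Let $t$ be good, put $Z=X\cap\{\varphi\le t\}$, and choose an interior point $a$ at level $t$. Let $e$ be the unit vector maximizing $\varphi$. For small $\epsilon>\epsilon'>0$, take a halfspace $H$ containing $y=a+\epsilon e$ but not $a+\epsilon'e$.

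We have $P_Zy=a\notin H$, so $H$ misses $Z$ by \eqref{eq:gate}. Also $a\notin\overline H$, since otherwise $H$ would be bounded by $\{\varphi=t\}$ and would contain $a+\epsilon'e$. Put $b=P_{\overline H}a$. By \eqref{eq:gate}, $b\in I(a,y)$. Then \eqref{eq:exchange} gives $a\in I(b,z)$ for all $z\in Z$, so $P_Zb=a$. The points $a\ne b$ are interior to $X$, so the norming functional of $b-a$ is constant on the bounding hyperplanes of both $Z$ and $H$. These hyperplanes are therefore parallel, and there is a good level between $t+\epsilon'\varphi(e)$ and $t+\eps\varphi(e)$. The same argument works below $t$. So the good levels are dense near $t$. Being closed, they are also open, and all interior levels are good. Thus $\varphi$ is a coordinate.

Pairwise nonproportional coordinates are linearly independent. Otherwise, after rescaling, some of them satisfy $\sum_j\varphi_j=0$. For an interior point $a$, the sets $X\cap\{\varphi_j>\varphi_j(a)\}$ would then violate the Helly property.

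Suppose the coordinates have a nonzero common kernel $E$. The set $Y=X\cap(a+E)$ is closed and median-convex, and by the argument above it has its own coordinate $\psi$. Choose a halfspace $H$ of $X$ with $H\cap Y=\{y\in Y:\psi(y-a)>0\}$. By \eqref{eq:gate}, $x\in H$ if and only if $P_Yx\in H$. For small $v\in E$ with $\psi(v)>0$, continuity of $P_Y$ places $a+v$ and $a-v$ in the interiors of opposite sides of $H$. The coordinate defined by $H$ then does not vanish at $v$, a contradiction.

So the coordinates form a basis of the dual space, and $\mu$ is the coordinatewise median. Compatibility near an interior point gives orthant-monotonicity by scaling.
\end{proof}

\begin{mechanism}[Coordinatewise Voting]\label{mech:coordinate}
Fix a basis of $\mathbb R^m$ with coordinates $\varphi_1,\ldots,\varphi_m$. For each $j$ and each $C\subseteq N$, fix $t_{j,C}\in[-\infty,\infty]$, with $t_{j,C}=-\infty$ if $|C|\le k$ and $t_{j,C}=\infty$ if $|C|\ge n-k$. Apply Moulin's formula in each coordinate:
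\[
\varphi_j(f(x))=\max_{C\subseteq N}\ \min\Big\{t_{j,C},\ \min_{i\in C}\varphi_j(x_i)\Big\}.
\]
\end{mechanism}

\begin{theorem}\label{thm:lp}
Let $1<p<\infty$ and $n/3<k<n/2$. A mechanism on $(\mathbb R^m,\|\cdot\|_p)$ is strategyproof and $k$-robust if and only if it is Mechanism~\ref{mech:coordinate} for a basis of the following kind. For $p=2$, the basis is orthonormal. For $p\ne2$, it is obtained from the standard basis by replacing some disjoint pairs $e_i,e_j$ with $e_i+e_j,\,e_i-e_j$.
\end{theorem}

\begin{proof}
We first check that, up to rescaling, these are the orthant-monotonic bases. They have this property because changing the sign of a coordinate is an isometry. Conversely, let $b$ belong to an orthant-monotonic basis. Each line parallel to $b$ has a unique point of least norm, so the other basis vectors span exactly the set
\[
\Pi=\Big\{u:\ \sum_l b_l\operatorname{sgn}(u_l)|u_l|^{p-1}=0\Big\}.
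\]
For $p=2$ this is orthogonality. Let $p\ne2$, and suppose that $b$ has three nonzero entries. After rescaling these coordinates, $\Pi$ contains $(1,-1,0)$ and $(1,0,-1)$ but not their sum, which is impossible. So each basis vector has at most two nonzero entries. Suppose $b=(1,s)$ with $s\ne0$ on two coordinates. The form of $\Pi$ shows that exactly one other basis vector uses either coordinate, and that it is a multiple of $(1,s')$ with $ss'<0$. The equations for both vectors give $|s||s'|^{p-1}=|s'||s|^{p-1}=1$, so $|s|=|s'|=1$.

Mechanism~\ref{mech:coordinate} is $k$-robust by the choice of its constants. When the other reports are fixed, it clips each coordinate of an agent's report to an interval. In an orthant-monotonic basis it is therefore strategyproof.

For necessity, apply Theorem~\ref{thm:main} and Proposition~\ref{prop:linear}. A coalition that wins $\{\varphi_j>t\}$ also wins $\{\varphi_j>s\}$ for $s<t$, as we see by placing it above $t$ and everyone else below $s$. Let $t_{j,C}$ be the supremum of the levels that $C$ wins. Then the two sides of the formula exceed $t$ simultaneously for all but finitely many $t$, so they are equal.
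\end{proof}

\section{Spaces without a Median and Social Cost}

\subsection{Examples and the Threshold of One Third}

Every CAT(0) cube complex carries a standard median, given in each hyperplane coordinate by the median of three numbers \cite{Roller,Bowditch}. This median is compatible. If $w\in I(a,b)$, the map $x\mapsto\mu(a,w,x)$ fixes $a$ and sends $b$ to $w$. It clips each coordinate, so it does not increase the lengths of paths. Trees and the space of phylogenetic trees are examples. The next result gives spaces on the other side.

\begin{proposition}\label{prop:ball}
(a) A CAT(0) space that has a compatible median and contains no flat square is an $\mathbb R$-tree.

(b) The closed Euclidean unit ball of $\mathbb R^3$ has no compatible median, but it admits an anonymous $k$-robust strategyproof mechanism whenever $k<n/3$.
\end{proposition}

\begin{proof}
(a) Let $w\in I(a,b)$, and choose $y\in[a,b]$ with $d(a,y)=d(a,w)$. By the Flat Quadrilateral Theorem \cite[II.2.11]{BH}, the rectangle in Lemma~\ref{lem:rectangle} has a side of length zero. So $w\in I(a,y)$ or $y\in I(a,w)$, and \eqref{eq:obtuse} gives $w=y$. Thus intervals are segments, and every triangle is a tripod.

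(b) In any orthonormal basis, the unit vectors in directions $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$ have their coordinatewise median outside the ball. Proposition~\ref{prop:linear} proves the first claim.

For the second, select in each coordinate the number closest to zero between the $(k+1)$st smallest and the $(k+1)$st largest report. This is an anonymous instance of Mechanism~\ref{mech:coordinate}. In each coordinate, at most $k$ reports are smaller than the output in absolute value. Since $3k<n$, some report is at least as large in absolute value in all three coordinates. So the output lies in the ball.
\end{proof}

\subsection{A Social-Cost Dichotomy}

\begin{mechanism}[Majority Rule]\label{mech:majority}
Fix a compatible median. If $n$ is even, add one fixed point to the reports. Select the point lying in every halfspace that contains a majority of the reports.
\end{mechanism}

This point exists by the Helly property in the finite subalgebra generated by the reports. The mechanism is anonymous and is voting by issues, so it is strategyproof. Intervals need not be boxes, and the next lemma replaces the Euclidean expansion of a squared distance into coordinates.

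\begin{lemma}\label{lem:squares}
Let $X$ be CAT(0), let $w$ be the output of Mechanism~\ref{mech:majority}, and let $o\in X$. The points $p_i=\mu(w,o,x_i)$ satisfy $\sum_i d(w,p_i)^2\le\frac n2\,d(w,o)^2$.
\end{lemma}

\begin{proof}
Identify each point of $I(w,o)$ with the set of halfspaces that contain it and miss $w$. These sets form a lattice, since $p\cap q=\mu(p,q,w)$ and $p\cup q=\mu(p,q,o)$. By Lemma~\ref{lem:rectangle}, $(p\cap q,p,p\cup q,q)$ is a rectangle. If $p\subseteq q$ and $p'\subseteq q'$ satisfy $q\setminus p=q'\setminus p'$, then $(p,q,q',p')$ is also a rectangle, since each vertex lies in the interval of its neighbors. By Lemma~\ref{lem:geometry}(c), the length of an increasing step depends only on the set of halfspaces added. Moreover, squared lengths add for steps that can be taken in any order.

Take a maximal chain $w=z_0\subset\cdots\subset z_s=o$ in the finite lattice generated by $w$, $o$ and the $p_i$. Each $p_i$ contains or misses each layer $z_a\setminus z_{a-1}$. A halfspace missing $w$ contains at most $n/2$ of the $x_i$, so each layer is contained in at most $n/2$ of the $p_i$.

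Divide $[w,o]$ into $J$ equal parts by points $w=y_0\subseteq\cdots\subseteq y_J=o$, and define the cells
\[
E_{aj}=(z_a\setminus z_{a-1})\cap(y_j\setminus y_{j-1}).
\]
For a set of index pairs that is closed under decreasing either index, the union of the cells is a union of sets $z_a\cap y_j$, and hence is a point. Let $\ell_{aj}$ be the length of a step that adds $E_{aj}$. Passing from $y_{j-1}$ to $y_j$ one cell at a time, \eqref{eq:cosine} and \eqref{eq:obtuse} give $\sum_a\ell_{aj}^2\le d(w,o)^2/J^2$.

Now pass from $w$ to $p_i$ in stages, adding at stage $t$ the cells of $p_i$ with $a+j=t$. The cells of one stage can be added in any order, and there are fewer than $J+s$ stages. By the Cauchy--Schwarz inequality,
\[
d(w,p_i)^2\le(J+s)\sum_{a:\ z_a\setminus z_{a-1}\subseteq p_i}\ \sum_j\ell_{aj}^2.
\]
Summing over $i$ gives at most $\frac n2\cdot\frac{J+s}{J}\,d(w,o)^2$. Let $J\to\infty$.
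\end{proof}

\begin{theorem}\label{thm:cost}
(a) Let $n\ge7$. In either type of space, every strategyproof mechanism with ratio below $2-9/(n+3)$ is voting by issues for a compatible median. In particular, no such mechanism exists if $X$ has no compatible median.

(b) In a CAT(0) space with a compatible median, Mechanism~\ref{mech:majority} has ratio at most $\sqrt{6\sqrt3-8}$ for every $n$.
\end{theorem}

\begin{proof}
(a) Put $k=\lfloor n/3\rfloor+1$, so that $n/3<k<n/2$. Suppose that $n-k$ agents report $a$ and the output is $w\ne a$. Moving the other $k$ agents to $w$ preserves the output, and shows that the ratio is at least $(n-k)/k\ge2-9/(n+3)$. So the mechanism is $k$-robust, and Theorem~\ref{thm:main} applies.

(b) Let $w$ be the output, let $o\ne w$, and put $\delta=d(w,o)$ and $r_i=d(x_i,w)$. Define $c_i=\max\{0,\cos\angle_w(x_i,o)\}$, with $c_i=0$ if $x_i=w$. Apply Lemma~\ref{lem:squares} to the point $o_t\in[w,o]$ at distance $t$ from $w$. As $p_i$ is the closest point of $I(w,o_t)$ to $x_i$, we have $d(w,p_i)\ge r_i-d(x_i,o_t)$. Dividing by $t$ and letting $t\to0$ gives $\sum_i c_i^2\le n/2$.

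The remaining calculation is scalar, and it produces the constant of Gravin and Jia \cite{GJ}. Put $\beta=\sqrt{6\sqrt3-9}$. On $[0,1]$, the function $(1+2c)^2(1-c)/(1+c)$ has maximum $\beta^2$, attained at $c=(\sqrt3-1)/2$. Hence $\beta\sqrt{1-c^2}\ge1+c-2c^2$. By \eqref{eq:cosine}, $d(x_i,o)^2\ge(r_i-\delta c_i)^2+\delta^2(1-c_i^2)$. The Cauchy--Schwarz inequality then gives
\[
\sqrt{1+\beta^2}\,d(x_i,o)\ge r_i-\delta c_i+\beta\delta\sqrt{1-c_i^2}\ge r_i+\delta(1-2c_i^2).
\]
Summing over $i$ proves the bound.
\end{proof}

The constant in (b) is the best possible over all such spaces and populations, since it is already optimal over Euclidean spaces \cite{Jia}.

\section{Conclusion}

In $L_p$ spaces with $1<p<\infty$ and in CAT(0) spaces, a deterministic strategyproof mechanism that overrules all minorities up to a size exceeding one third must vote on the halfspaces of a compatible median. This describes both the mechanisms and the spaces that admit them. For CAT(0) spaces it also shows that the best social-cost guarantee valid for all $n$ never lies strictly between $\sqrt{6\sqrt3-8}$ and 2. Our results do not cover $p=1$ or $p=\infty$, nor less robust mechanisms such as the coordinatewise maximum. The mechanism on the ball is the restriction of a vote in a larger space that does have a median. We do not know whether every anonymous 1-robust strategyproof mechanism arises in this way.

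\end{document}
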